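# How Many Samples Is a Destination Search Worth? Exact Scaling Laws for Path Steering in Diffusion and Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Destination search, the TreeG-SD algorithm of Guo et al. (2025), draws $K$ clean candidates from each of $A$ active paths and steps toward the best ones. A run of $T$ steps evaluates the objective $AKT$ times. We ask how many independent samples these evaluations are worth. For a pass/fail objective and exact posterior candidates, the answer is $O(AK)$, however large $T$ is. For one path we give sharp upper and lower bounds on the pass probability, with a largest amplification of about $1.78K$. In Gaussian diffusions, the pass probability has a small-step limit that depends on the data and the constraint only through the unguided pass rate. This limit is the pass probability of best-of-$N$ with a random $N$ of mean $K/\theta_K$, where $\theta_K$ tends to Rényi's parking constant $0.7476\ldots$ Graded objectives change the exponent. A linear score on Gaussian data is worth $K^{4+o(1)}$ samples. In masked flows, every objective and network obey a KL budget of order $\log K\cdot\log T$, whose leading constant we determine.

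## 1 Introduction

Search can guide a diffusion or flow model when the objective has no useful gradient (Huang et al., 2024; Li et al., 2024). The TreeG framework of Guo et al. (2025) introduced a search over *destinations*: it proposes clean samples, scores them, moves one step toward the winner, and proposes again. Their theory shows that one step approximates the conditional transition when $K$ is large. Their experiments show that performance improves with $A$ and $K$.

These results leave open what a whole run achieves at fixed $K$. The natural yardstick is best-of-$N$, which returns the best of $N$ independent outputs. Destination search selects $T$ times, so the gains could multiply to $K^T$, add to $KT$, or saturate. We determine which of these happens.

**With pass/fail feedback, the gains saturate.** Each step tilts the unguided transition by a linear function of the next state's pass probability. These tilts telescope, and the likelihood ratio of the entire path is less than $1.79K$.

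**In Gaussian diffusions, the saturated value is universal.** The posterior pass probability moves continuously. The data and the constraint affect the speed of this motion but not its chance of ending at one. The resulting formula coincides with the coverage curve of a classical random parking problem.

**With graded feedback, the gains compound logarithmically.** A step transmits only a small fraction of the information in the selected destination. The sum of these fractions limits the exponent of $K$.

**Contributions.**

- We prove sharp bounds on the pass probability of one path, for every sampler and horizon (Theorem 1). With $A$ paths, the amplification is at most $3e\,AK$ (Theorem 2).
- We compute the small-step pass probability for every data distribution and constraint in a Gaussian diffusion (Theorem 3). As $K$ grows, the failure probability decays like $1/K$, although one round of best-of-$K$ has exponential decay.
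- A Gaussian half-space of mass $p$ requires $K=\Theta(1/p)$ when scored pass/fail and $K=p^{-1/4+o(1)}$ when scored by its margin. No objective improves the exponent $1/4$ (Theorem 4).
- We bound the KL divergence of the search for arbitrary networks and objectives, with a sharp constant for masked flows (Theorem 5).

## 2 Related Work

**Guidance from Posterior Samples.** Potaptchik et al. (2026) and Geyfman et al. (2026) steer with weighted averages of clean posterior samples, and their estimators are consistent as the sample size grows. Kim et al. (2026) steer a population toward its best denoised member. The closest fixed-budget analysis is by Dandapanthula and Boffi (2026). They solve the one-particle gradient plug-in method for Gaussian data and quadratic rewards, and show that $k$ particles move its output by $O(\sqrt{\log k})$. They also observe that an indicator reward gives that method no signal. We treat selection, which does respond to indicators. To our knowledge, neither its exact finite-$K$ pass probability nor a horizon-free ceiling was known.

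**Inference-Time Scaling.** Best-of-$N$ has KL divergence at most $\log N$ from the base model (see Beirami et al., 2024). Applying such a bound at every selection gives $T\log K$, as in blockwise decoding (Mudgal et al., 2024). For destination search we replace $T$ by a harmonic sum, and by one for pass/fail objectives.

**Probabilistic Antecedents.** Biasing a process through random continuations appears in tampering attacks (Mahloujifar and Mahmoody, 2017). Our limit is an instance of Kimura's (1962) fixation formula, for the selection rule in which an offspring takes the fittest of several potential parents (González Casanova and Spanò, 2018). The parking integrals are due to Rényi (1958) and Mackenzie (1962); see Evans (1993). We also use the observation process of stochastic localization (Eldan, 2013) and two standard entropy contraction inequalities.

## 3 Preliminaries

**Notations.** Steps $k=0,\dots,T$ run from noise to data, and $K\ge2$. We write $H_n=\sum_{j\le n}1/j$, $\gamma$ for Euler's constant, and $(n)_b=n(n-1)\cdots(n-b+1)$. The unguided and guided laws are $P$ and $Q$, and $Q(C)$ is the probability that the guided output lies in $C$.

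### 3.1 Diffusion and Flow Models

A *sampler* is a Markov chain $x_0,\dots,x_T$ on standard Borel spaces, with $x_0$ independent of $x_T$. A *destination* $\hat x$ is a candidate for $x_T$, and a *bridge* produces $x_{k+1}$ from $(x_k,\hat x)$. Destinations are **exact** if, given $x_k$, the pair $(\hat x,x_{k+1})$ has the conditional law of $(x_T,x_{k+1})$ under $P$. Running any sampler to its end produces such a pair.

**Diffusion Models.** Fix a schedule $0=\bar\alpha_0<\dots<\bar\alpha_T=1$, whose *mesh* is its largest increment. Put $s_k^2=1-\bar\alpha_k$ and $\eta_k=1-s_{k+1}^2/s_k^2$. The Gaussian bridge is

$$
\sqrt{\bar\alpha_{k+1}}\,x_{k+1}=(1-\eta_k)\sqrt{\bar\alpha_k}\,x_k+\eta_k\hat x+s_k\sqrt{\eta_k(1-\eta_k)}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I).\tag{1}
$$

Drawing $\hat x$ from the posterior of the data given $x_k=\sqrt{\bar\alpha_k}\,x_T+s_k\epsilon$, with $\epsilon\sim\mathcal N(0,I)$, gives the exact reverse chain.

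Guo et al. use Gaussian destinations centered at the denoiser output $m_k(x_k)$. We take their covariance to be $s_k^2I$, the value used in the variance calculation for their Theorem 2. These destinations are exact for standard Gaussian data, where $m_k(x)=\sqrt{\bar\alpha_k}\,x$.

**Flow Models.** There are $D$ tokens, all initially masked. The Euler bridge copies each masked token from $\hat x$ independently with probability $\eta_k=1/(T-k)$. Guo et al. draw the tokens of $\hat x$ independently from the network's marginals. These destinations are exact when the data have independent tokens and the network is perfect.

### 3.2 Destination Search

**Algorithm 1 (TreeG-SD with ranking; Guo et al., 2025).**

1. Start with $A$ independent noise samples.
2. From each active state, draw $K$ independent destinations and bridge one step toward each.
3. Keep the $A$ next states whose destinations have the highest objective values, breaking ties uniformly.
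4. Repeat steps 2–3 until time $T$, then return the best active state.

With exact destinations, this is also the current-state algorithm TreeG-SC with one posterior sample per candidate, since both draw the same pairs.

### 3.3 Objective

A *pass/fail* objective is the indicator of a measurable set $C$. Define

$$
p=P(C)\in(0,1),\qquad v_k=P(x_T\in C\mid x_k).
$$

Under $P$, the sequence $v_k$ is a martingale from $p$ to $\{0,1\}$. Best-of-$N$ passes with probability $1-(1-p)^N$, which is about $Np$ for rare constraints. Thus $Q(C)/p$ measures what a search is worth in independent samples.

## 4 Pass/Fail Objectives

Destinations are exact throughout this section. All results are expressed through two polynomials:

$$
\Lambda(v)=\sum_{j=1}^{K-1}\frac{1-(1-v)^j}{j},\qquad \lambda(v)=\Lambda'(v)=\sum_{j=0}^{K-2}(1-v)^j .
$$

### 4.1 A Ceiling for Every Sampler

One step has the following form (proof in App. B.1).

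**Lemma 1.** *For $A=1$, the guided transition has density $1+\lambda(v_k)(v_{k+1}-v_k)$ with respect to the unguided transition.*

The function $e^{\Lambda}$ is convex, which makes these densities telescope (proof in App. B.2).

**Theorem 1.** *Let $A=1$. For every sampler, horizon and constraint,*

$$
\frac{dQ}{dP}\le e^{\Lambda(v_T)-\Lambda(p)}\le e^{H_{K-1}}<e^\gamma K\tag{2}
$$

*on path space, and*

$$
1-(1-p)e^{-\Lambda(p)}\;\le\;Q(C)\;\le\;p\,e^{H_{K-1}-\Lambda(p)}.\tag{3}
$$

*For every $K$ and $p$, both bounds in (3) are approached by masked flows on independent bits as $T,D\to\infty$. The constraint "no bit equals one" gives the upper bound, and "some bit equals one" gives the lower bound.*

Since $e^{\Lambda(p)}\ge1+(K-1)p$, it follows that

$$
\frac{Kp}{1+(K-1)p}\le Q(C)\le e^\gamma Kp.
$$

So $K=\Theta(1/p)$ is necessary and sufficient to pass with probability $1/2$, whatever the number of steps.

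An active set can retain promising states, and (2) no longer applies. Its benefit is still at most linear in $A$ (proof in App. B.3).

**Theorem 2.** *For every sampler, constraint, $A$, $K$ and $T$, Algorithm 1 satisfies $Q(C)\le 3e\,AKp$.*

At $T=1$ the algorithm is best-of-$AK$, so the order is correct. In particular, best-of-$\lceil3eAK\rceil$ matches the entire tree search to first order for rare constraints.

### 4.2 A Universal Law for Gaussian Diffusions

The two extremes in Theorem 1 come from pass probabilities that can jump to zero or one. When all jumps are small, a single value replaces the interval (3). Define

$$
\theta_K=K\int_0^1e^{-2\Lambda(v)}\,dv,\qquad S_K(p)=\frac K{\theta_K}\int_0^pe^{-2\Lambda(v)}\,dv.
$$

**Theorem 3.** *Let $A=1$. Every sampler satisfies*

$$
|Q(C)-S_K(p)|\le8K^4\Big(\mathbb E_P\max_k|v_{k+1}-v_k|^2\Big)^{1/2}.\tag{4}
$$

*In a Gaussian diffusion, for every data distribution on $\mathbb R^D$ and every measurable $C$, we have $Q(C)\to S_K(p)$ as the mesh tends to zero.*

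No density, moment or boundary assumption is needed (proof in App. B.4). For example, $S_2(p)=(1-e^{-2p})/(1-e^{-2})$.

These integrals are known from another problem. Let cars of length $K$ try to park at each integer position at rate one, succeeding whenever the space is free. The fraction of the line covered at time $t$ is $\theta_KS_K(1-e^{-t})$, and $\theta_K$ is the final coverage (Evans, 1993). We use this only to identify the constants.

**Corollary 1.**

*(a) There is a random positive integer $N$, whose law depends only on $K$, such that $S_K(p)=\mathbb E[1-(1-p)^N]$ for all $p$. Its mean is $K/\theta_K$, and the values $1,\dots,K$ are equally likely.*

*(b) As $K\to\infty$, $\theta_K$ converges to Rényi's parking constant*

$$
\theta_\infty=\int_0^\infty\exp\Big(-2\int_0^u\frac{1-e^{-y}}y\,dy\Big)du=0.74759\ldots
$$

*(c) For fixed $p$ and $K\to\infty$,*

$$
1-S_K(p)\sim\frac{e^{-2\gamma}}{\theta_\infty}\cdot\frac{1-p}{Kp}\approx0.42\,\frac{1-p}{Kp}.
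$$

For rare constraints and large $K$, arbitrarily many small steps are therefore worth about $1.34K$ samples. For fixed $p$ and large $K$, they are *worse than one step*, which fails with probability only $(1-p)^K$. The search takes a small step toward a passing destination and then discards it, so an early success can be lost.

## 5 Graded Objectives

We now let the objective take arbitrary values and keep $A=1$. A *selection rule* may use the past and all current destinations, but not the current bridge noise.

### 5.1 A Fourth-Power Law for Linear Scores

Let $c_K$ be the expected maximum of $K$ independent standard normals, so that $c_K\sim\sqrt{2\log K}$. On Gaussian data, best-of-$K$ shifts a unit linear score by $c_K$. Destination search doubles this shift (proof in App. B.5).

**Theorem 4.** *Let the data be $\mathcal N(0,I)$, let destinations be exact, and let $u$ be a unit vector.*

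*(a) Ranking by $\langle u,x\rangle$ gives output mean $c_K(\sum_ks_k\eta_k)u$. As the mesh tends to zero, $\sum_ks_k\eta_k\to2$ and the output converges in law to $\mathcal N(2c_Ku,I)$.*

*(b) For every schedule, selection rule and $y\ge0$,*

$$
Q\big(\langle u,x_T\rangle\ge2c_K+y\big)\le e^{-y^2/2}.
$$

*For a half-space of mass $p\to0$, the least $K$ for which some objective and schedule pass with probability at least $1/2$ is therefore $p^{-1/4+o(1)}$.*

Matching the shift $2c_K$ by best-of-$N$ takes $N=K^{4+o(1)}$. The schedule needed for exponent $4-\varepsilon$ does not depend on $K$. Reporting the margin of a half-space, in place of its indicator, thus reduces the required branching to roughly its fourth root.

### 5.2 A Logarithmic Budget for Every Objective

The last result does not require exact destinations (proof in App. B.6).

**Theorem 5.** *Use the Gaussian or independent-token destinations of Sec. 3.1, with any network and selection rule. Let $P$ be the same sampler run with one candidate. Then $\mathrm{KL}(Q\|P)\le\kappa\log K$ on path space, where:*

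***(a, Continuous)*** $\;\kappa=\sum_k\eta_k\le1+\log(1/s_{T-1}^2)$.

***(b, Discrete)*** $\;\displaystyle\kappa=\sum_{j=1}^T\frac{1-(1-j/T)^D}{j}\le\min\{H_T,H_D\}$.

*The constant in (b) is sharp for every $T$ and $D$. For each $K$ there is a product distribution on bits such that, with an additive objective, the output alone has divergence $(\kappa-o(1))\log K$ as $K\to\infty$. Best-of-$N$ needs $N\ge K^{\kappa-o(1)}$ to match its expected objective.*

By data processing, every event of unguided probability $p$ has guided probability at most $(\kappa\log K+\log2)/\log(1/p)$. In particular, one-path destination search with polynomial branching cannot reach a set of mass $e^{-\Omega(D)}$ with constant probability in a masked flow. This holds for every objective and any number of steps.

## 6 Conclusion

The value of destination search depends on the feedback it receives. Pass/fail feedback is worth a constant multiple of one round of candidates, with a universal constant for one path in a Gaussian diffusion. A linear score raises the worth to the fourth power of the branching factor. Arbitrary scores remain subject to a logarithmic information budget.

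## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.
- F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- S. Dandapanthula, N. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- J. Evans. Random and cooperative sequential adsorption. *Rev. Mod. Phys.*, 1993.
- D. Geyfman et al. Calibrated test-time guidance for Bayesian inference. arXiv:2602.22428, 2026.
- A. González Casanova, D. Spanò. Duality and fixation in Ξ-Wright–Fisher processes with frequency-dependent selection. *Ann. Appl. Probab.*, 2018.
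- Y. Guo, Y. Yang, H. Yuan, M. Wang. Training-free guidance beyond differentiability: Scalable path steering with tree search in diffusion and flow models. arXiv:2502.11420, 2025.
- Y. Huang et al. Symbolic music generation with non-differentiable rule guided diffusion. *ICML*, 2024.
- R. L. Kim et al. Best-of-N guidance for test-time diffusion alignment. arXiv:2610.05108, 2026.
- M. Kimura. On the probability of fixation of mutant genes in a population. *Genetics*, 1962.
- X. Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding. arXiv:2408.08252, 2024.
- J. Mackenzie. Sequential filling of a line by intervals placed at random and its application to linear adsorption. *J. Chem. Phys.*, 1962.
- S. Mahloujifar, M. Mahmoody. Blockwise p-tampering attacks on cryptographic primitives, extractors, and learners. *TCC*, 2017.
- S. Mudgal et al. Controlled decoding from language models. *ICML*, 2024.
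- P. Potaptchik et al. Meta Flow Maps enable scalable reward alignment. arXiv:2601.14430, 2026.
- A. Rényi. On a one-dimensional problem concerning random space filling. *Publ. Math. Inst. Hung. Acad. Sci.*, 1958.

## A Limitations

Theorems 1–4 assume exact destinations. They concern the output of Algorithm 1, and so exclude variants that store and return an earlier passing destination. Our results also do not cover the inner iterations and spherical rescaling in the music experiments of Guo et al. We do not claim that $3e$ is optimal, and the convergence in Theorem 3 is for fixed data and constraint.

## B Omitted Proofs

Write $\Delta_k=v_{k+1}-v_k$. The auxiliary Lemmas 2 and 3 are in App. B.7.

### B.1 Proof of Lemma 1

Fix $x_k$ and put $v=v_k$. If $v\in\{0,1\}$, selection is uniform and $\Delta_k=0$, so the claim holds.

Otherwise, the selected destination passes with probability $g=1-(1-v)^K$. Selection sees only the pass/fail labels. Given its label, the selected next state therefore has the law of $x_{k+1}$ conditioned on that label for $x_T$. By Bayes' rule, the guided density is

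$$
g\,\frac{v_{k+1}}v+(1-g)\,\frac{1-v_{k+1}}{1-v}.
$$

This is affine in $v_{k+1}$ and equals one at $v_{k+1}=v$. Its slope is $g/v-(1-v)^{K-1}=\lambda(v)$. ∎

### B.2 Proof of Theorem 1

**The bounds.** Lemmas 1 and 2 give

$$
\frac{dQ}{dP}=\prod_k\big(1+\lambda(v_k)\Delta_k\big)\le\prod_ke^{\Lambda(v_{k+1})-\Lambda(v_k)}=e^{\Lambda(v_T)-\Lambda(p)}.
$$

We have $\Lambda(0)=0$ and $\Lambda(1)=H_{K-1}<\log K+\gamma$, which proves (2). Integrating over $\{v_T=1\}$ and over $\{v_T=0\}$ proves the two bounds in (3).

**Sharpness.** Take $D$ i.i.d. bits, and let $F$ be the event that all are zero. Choose their bias so that $P(F)=\pi$. For the upper bound take $C=F$ and $\pi=p$. For the lower bound take $C=F^c$ and $\pi=1-p$.

Let $d_k$ be the number of masked tokens at step $k$. On $F$ we have $P(F\mid x_k)=\pi^{d_k/D}$, so

$$
|\Delta_k|\le\log(1/\pi)\,(d_k-d_{k+1})/D.
$$

The variable $d_k-d_{k+1}$ is $\mathrm{Binomial}(D,1/T)$ and independent of $F$. Hence

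$$
\mathbb E_P\Big[\sum_k\Delta_k^2\,\Big|\,F\Big]\le\log^2(1/\pi)\Big(\frac1T+\frac1D\Big)\longrightarrow0.
$$

Concavity of $\Lambda$ gives $\lambda(v_k)\Delta_k\ge\Lambda(v_{k+1})-\Lambda(v_k)$. Also $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Whenever $\sum_k\Delta_k^2\le1/(4K^2)$, it follows that

$$
\log\frac{dQ}{dP}\ge\Lambda(v_T)-\Lambda(p)-K^2\sum_k\Delta_k^2.
$$

Thus, given $F$, the likelihood ratio converges in probability to the first upper bound in (2), which is constant on $F$. Bounded convergence gives the claimed limits. ∎

### B.3 Proof of Theorem 2

**A potential.** Let $\Psi(y)=ye^{1-y}$ for $0\le y\le1$, and $\Psi(y)=1$ for $y\ge1$. This function is nondecreasing, concave and at most $ey$. For $0\le m<1$ and $y\ge0$,

$$
(1+y-m)\Psi(y)\le ye^{1-m}.\tag{5}
$$

For $y\le1$, this follows from $1+y-m\le e^{y-m}$. For $y\ge1$, it follows from $1+y-m\le(2-m)y\le e^{1-m}y$.

Let $X_k$ be $3K$ times the sum of $v_k$ over the active set. We show that $\mathbb E\Psi(X_k)$ is nonincreasing. This suffices, because $X_0=3AKp$ and a passing output forces $\Psi(X_T)=1$.

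**Selection by successive deletions.** Fix a step and condition on the next states of its $n=AK$ candidates. Let $w_j$ be the value of $v_{k+1}$ at candidate $j$. By exactness, the pass/fail labels are independent $\mathrm{Bernoulli}(w_j)$ variables.

Ranking can be carried out by deleting candidates one at a time until $A$ remain. Each deletion is uniform among the remaining failures, or among all remaining candidates if none fails. When a set $R$ of $r$ candidates remains, put

$$
M_r=\frac{3n}r\sum_{j\in R}w_j.
$$

Then $M_A=X_{k+1}$. The mean of $M_n$ given the previous active set is $X_k$, so Jensen's inequality gives $\mathbb E\Psi(M_n)\le\mathbb E\Psi(X_k)$.

It remains to show, for $r>A$, that the conditional mean of $\Psi(M_{r-1})$ is at most $\Psi(M_r)$. Here we condition on the deletions so far, but not on the labels. The claim is immediate if $M_r\ge1$, so assume $m:=M_r<1$.

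**Comparing deletion probabilities.** Let $h(b)$ be the probability of the observed deletion sequence, given labels on $R$ of which $b$ pass. If $b<r$, all deleted candidates must have failed, and

$$
h(b)=\frac{(r-b)!}{(n-b)!}\prod_{j\notin R}(1-w_j)=h(0)\frac{(n)_b}{(r)_b}.
$$

For $b=r$ the same expression is a lower bound. The overall probability $Z>0$ of the observed sequence is therefore at least $h(0)$.

Let $q_j$ be the conditional probability that $j$ is deleted next. Take distinct $i,j\in R$ with $w_j\ge w_i$. Let $B$ count the passes in $R\setminus\{i,j\}$ under the independent Bernoulli law. Only configurations in which $i$ and $j$ have different labels contribute to $q_i-q_j$. Hence

$$
q_i-q_j=\frac{w_j-w_i}{Z}\,\mathbb E\frac{h(B+1)}{r-B-1}\le(w_j-w_i)\frac{n}{r(r-1)}\,\mathbb E\frac{(n-1)_B}{(r-2)_B}.
$$

If $r=2$, the last expectation is one. If $r\ge3$, let $\mu$ be the mean of the other $r-2$ weights, so that $n\mu\le\frac{r}{3(r-2)}m<1$. A union bound over $b$-subsets and Maclaurin's inequality give $\Pr(B=b)\le\binom{r-2}b\mu^b$. The expectation is therefore at most

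$$
\sum_b\binom{n-1}b\mu^b\le e^{n\mu}<3.
$$

Let $y_j=\frac{3n}{r-1}\sum_{l\in R\setminus\{j\}}w_l$, the value of $M_{r-1}$ if $j$ is deleted. The $y_j$ have average $m$, and we have proved

$$
q_i-q_j\le(y_i-y_j)/r\qquad\text{whenever }y_i\ge y_j.
$$

**Completing the step.** Put $\bar q_j=(1+y_j-m)/r$. The differences $\bar q_j-q_j$ sum to zero and are nondecreasing in $y_j$. Chebyshev's sum inequality and (5) now give

$$
\sum_jq_j\Psi(y_j)\le\sum_j\bar q_j\Psi(y_j)\le\frac1r\sum_jy_je^{1-m}=\Psi(m).
$$

Thus $Q(C)\le\Psi(3AKp)\le3e\,AKp$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

**The error bound.** Write $S=S_K$. Then $S(0)=0$, $S(1)=1$ and $S''=-2\lambda S'$. Since $\Lambda(v)\le(K-1)v$,

$$
\frac1{S'(0)}\ge\int_0^1e^{-2(K-1)v}\,dv\ge\frac1{2K-1}.
$$

Lemma 2 and the identity $S'''=(4\lambda^2-2\lambda')S'$ give $|S'|\le2K$, $|S''|\le4K^2$ and $|S'''|\le12K^3$.

By Lemma 1,

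$$
\mathbb E_Q[S(v_{k+1})-S(v_k)\mid x_k]=\mathbb E_P\big[(1+\lambda(v_k)\Delta_k)\big(S(v_k+\Delta_k)-S(v_k)\big)\mid x_k\big].
$$

Expand around $v_k$. The linear term has mean zero, and the quadratic coefficient $S''/2+\lambda S'$ vanishes. The remainder has absolute value at most

$$
\Big(\tfrac16\|S'''\|_\infty+\tfrac K2\|S''\|_\infty\Big)|\Delta_k|^3\le4K^3|\Delta_k|^3.
$$

Sum over $k$, and use $Q\le2KP$ from (2). Since $\mathbb E_QS(v_T)=Q(C)$,

$$
|Q(C)-S(p)|\le8K^4\,\mathbb E_P\sum_k|\Delta_k|^3.
$$

The martingale property gives $\mathbb E_P[\sum_{l\ge k}\Delta_l^2\mid x_0,\dots,x_k]=v_k(1-v_k)\le1/4$. Therefore

$$
\mathbb E_P\Big(\sum_k\Delta_k^2\Big)^2\le\mathbb E_P\sum_k\Delta_k^2\big(\Delta_k^2+\tfrac12\big)\le1.
$$

Applying Cauchy–Schwarz to $\sum_k|\Delta_k|^3\le\max_k|\Delta_k|\sum_k\Delta_k^2$ proves (4).

**Gaussian diffusions.** Let $X$ have the data law $\nu$, and set $Y_t=tX+W_t$ for an independent Brownian motion $W$. The intermediate states of the exact reverse chain are rescalings of $Y$ at the times $t=\bar\alpha_k/(1-\bar\alpha_k)$. The posterior martingale is

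$$
V_t=\Pr(X\in C\mid Y_{[0,t]})=\frac{\int_Ce^{\langle x,Y_t\rangle-t|x|^2/2}\,\nu(dx)}{\int e^{\langle x,Y_t\rangle-t|x|^2/2}\,\nu(dx)}.
$$

The integrands are bounded by $e^{|Y_t|^2/(2t)}$, so $V$ is continuous on $(0,\infty)$. Since $Y_t/t\to X$, martingale convergence gives $V_t\to\mathbf 1_C(X)$ as $t\to\infty$.

Given $X=x$, the law of $Y_{[0,1]}$ is equivalent to Wiener measure. By Blumenthal's zero-one law, each event in the germ field of $Y$ at time zero has conditional probability zero or one, independently of $x$. That field is therefore trivial, and backward martingale convergence gives $V_t\to p$ as $t\downarrow0$.

Thus $V$ is almost surely continuous as a function of $\bar\alpha\in[0,1]$. Uniform continuity and bounded convergence make the right side of (4) tend to zero. ∎

**Corollary 1(a).** Expand $\exp(2\sum_{j<K}z^j/j)=\sum_{n\ge0}a_nz^n$, whose coefficients are nonnegative. Substituting $z=1-v$ gives

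$$
1-S_K(p)=\frac{\sum_{n\ge1}(a_{n-1}/n)(1-p)^n}{\sum_{n\ge1}a_{n-1}/n}.
$$

So take $\Pr(N=n)\propto a_{n-1}/n$. Through degree $K-1$ the series agrees with $(1-z)^{-2}$, so $a_{n-1}/n=1$ for $n\le K$. Finally, $\mathbb EN=S_K'(0)=K/\theta_K$.

**Corollary 1(b).** We have $\theta_K=\int_0^Ke^{-2\Lambda(u/K)}du$ and $\Lambda(u/K)\to\int_0^u(1-e^{-y})\,dy/y$. By Lemma 2, the integrand is at most $(1+u/2)^{-2}$. Dominated convergence applies.

**Corollary 1(c).** Uniformly on $[p,1]$,

$$
\Lambda(v)-H_{K-1}-\log v=\sum_{j\ge K}\frac{(1-v)^j}j\longrightarrow0.
$$

Hence $1-S_K(p)\sim(K/\theta_\infty)e^{-2H_{K-1}}\int_p^1v^{-2}dv$, and $e^{H_{K-1}}\sim e^\gamma K$ finishes the proof. ∎

### B.5 Proof of Theorem 4

Write the destinations as $\sqrt{\bar\alpha_k}\,x_k+s_k\zeta_k^j$, with all $\zeta_k^j$ independent standard normal vectors. Let $\zeta_k$ be the selected one. Summing (1) gives

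$$
x_T=\sum_ks_k\eta_k\zeta_k+\sum_ks_k\sqrt{\eta_k(1-\eta_k)}\,\xi_k.\tag{6}
$$

Put $\delta_k=s_k-s_{k+1}$. Then

$$
\sum_k\delta_k=1,\qquad \sum_ks_k^2\eta_k=1,\qquad s_k\eta_k=2\delta_k-\delta_k^2/s_k.
$$

**(a)** With the linear score, the $\zeta_k$ are i.i.d. with mean $c_Ku$ and finite variance. This gives the formula for the mean.

As the mesh vanishes, so does $\delta=\max_k\delta_k$. Splitting according to whether $s_k\le\varepsilon$ gives $\sum_k\delta_k^2/s_k\le\varepsilon+\delta/\varepsilon$. Hence $\sum_ks_k\eta_k\to2$, while $\sum_ks_k^2\eta_k^2\le4\delta\to0$. The first sum in (6) tends to $2c_Ku$ in $L^2$. The second is a centered Gaussian whose covariance tends to $I$.

**(b)** Under any selection rule, $\langle u,x_T\rangle$ is at most

$$
G=\sum_ks_k\eta_k\max_j\langle u,\zeta_k^j\rangle+\sum_ks_k\sqrt{\eta_k(1-\eta_k)}\,\langle u,\xi_k\rangle.
$$

This variable has mean at most $2c_K$. As a function of the underlying independent normals, its squared Lipschitz constant is at most $\sum_ks_k^2\eta_k=1$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives $\Pr(G\ge\mathbb EG+y)\le e^{-y^2/2}$.

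A half-space of mass $p$ has threshold $z\sim\sqrt{2\log(1/p)}$. By (b), passing with probability $1/2$ requires $2c_K\ge z-\sqrt{2\log2}$. By (a), $2c_K\ge z+1$ suffices on a fine schedule. Both conditions give $\log K\sim\frac14\log(1/p)$. ∎

### B.6 Proof of Theorem 5

**Upper bounds.** Condition on the past. Let $\mu$ be the law of one destination and $\nu$ the law of the selected one. A union bound gives $\nu\le K\mu$, so $\mathrm{KL}(\nu\|\mu)\le\log K$.

In the continuous case, write $\hat x=m_k(x_k)+s_k\zeta$. By (1), the next state is an invertible affine function of $\sqrt{\eta_k}\,\zeta+\sqrt{1-\eta_k}\,\xi_k$. Lemma 3(a) bounds the divergence of this step by $\eta_k\log K$. The chain rule gives (a), where we use $\eta_k\le\log(s_k^2/s_{k+1}^2)$ for $k<T-1$ and $\eta_{T-1}=1$.

In the discrete case, Lemma 3(b) gives the same bound, and the divergence is zero if no token is masked. Selection does not affect which positions are revealed. With $j=T-k$, we have $\eta_k=1/j$, and some token is masked with probability $1-(1-j/T)^D$. The chain rule gives the stated $\kappa$.

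Clearly $\kappa\le H_T$. Moreover, $\kappa$ is a right Riemann sum of the nonincreasing function $(1-(1-t)^D)/t$, whose integral over $[0,1]$ is $H_D$.

**Sharpness.** Take independent bits with mean $\varepsilon=(\log K)/K$, use a perfect network, and let $f$ count the ones. Suppose some token is masked at step $k$. With probability at least $1-(1-\varepsilon)^K\ge1-1/K$, the best destination has a one in a masked position. Each such position is revealed with probability $\eta_k$. Summing over steps gives $\mathbb E_Qf\ge(1-1/K)\kappa$.

Let $\rho$ be any output law with $\mathbb E_\rho f\ge(1-1/K)\kappa$. The Gibbs variational inequality, applied to $f\log(1/\varepsilon)$, gives

$$
\mathrm{KL}(\rho\|p_{\rm data})\ge\log(1/\varepsilon)\,\mathbb E_\rho f-D\log(2-\varepsilon)\ge(\kappa-o(1))\log K.
$$

This applies to the guided output. It also applies to any best-of-$N$ law with at least the same expected objective, and such a law has divergence at most $\log N$. ∎

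### B.7 Auxiliary Lemmas

**Lemma 2.** *On $[0,1]$, we have $0\le\lambda\le K-1$ and $0\le-\lambda'\le\lambda^2$. For all $v,w\in[0,1]$,*

$$
1+\lambda(v)(w-v)\le e^{\Lambda(w)-\Lambda(v)}.
$$

*In particular, $e^{\Lambda(w)}\ge1+(K-1)w$.*

*Proof.* The bounds on $\lambda$ follow from its definition. With $z=1-v$, we have $-\lambda'=\sum_{j=0}^{K-3}(j+1)z^j$. The polynomial $\lambda^2$ has these same coefficients through degree $K-3$, and its remaining coefficients are nonnegative. Thus $(e^\Lambda)''=(\lambda'+\lambda^2)e^\Lambda\ge0$. The displayed inequality says that $e^\Lambda$ lies above its tangent at $v$. The last claim is the case $v=0$. ∎

**Lemma 3.** *Let $\eta\in[0,1]$.*

*(a) Let $\mu=\mathcal N(0,I)$, and let $\zeta\sim\nu$ and $\xi\sim\mu$ be independent. The law of $\sqrt\eta\,\zeta+\sqrt{1-\eta}\,\xi$ has divergence at most $\eta\,\mathrm{KL}(\nu\|\mu)$ from $\mu$.*

*(b) Let $\mu$ be a product measure, and let $J$ be a random set containing each coordinate with probability at most $\eta$. The marginals satisfy $\mathbb E_J\mathrm{KL}(\nu_J\|\mu_J)\le\eta\,\mathrm{KL}(\nu\|\mu)$.*

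*Proof.* Part (a) is the exponential decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Theorem 5.2.1, with the Gaussian logarithmic Sobolev inequality).

Part (b) is a form of Shearer's inequality (Chung et al., 1986). Put $\ell_i=\mathbb E_\nu\mathrm{KL}(\nu(x^{(i)}\mid x^{(<i)})\|\mu_i)$. The chain rule gives $\sum_i\ell_i=\mathrm{KL}(\nu\|\mu)$. Conditioning on fewer coordinates can only decrease each term, by convexity, so $\mathrm{KL}(\nu_J\|\mu_J)\le\sum_{i\in J}\ell_i$. Averaging over $J$ proves the claim. ∎
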